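\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{What a Negative Row Saves:\\Signed versus Positive $p$-adic Residual Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}

\begin{document}
\maketitle

\begin{abstract}
We ask how many positive rows are needed to replace one negative row of an affine $p$-adic residual objective on a finite domain. The answer depends on the integers used as labels. With consecutive digits, or any two labels per variable, polynomially many rows suffice, and the prime can be changed freely at the same time. With three labels for each of $n$ variables, one negative row can require $2^{\Omega(n)}$ positive rows. The negated all-different sum row on $q$ powers of two requires $2^{\Theta(q)}$ positive rows at every prime above $2^{q-1}$. At each fixed prime $p$, its analogue on powers of $p$ requires $2^{q^{1-o(1)}}$. The lower bounds allow arbitrary features and weights, and hold even if only the set of minimisers must be preserved.
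\end{abstract}

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Labels of a variable & Prime & Positive rows per negative row & Reference\\
\midrule
$0,1,\dots,q$, or any two integers & any & polynomial, for every row & Theorem~\ref{thm:digits}\\
$1,2,4,\dots,2^{q-1}$ & any $p>2^{q-1}$ & $2^{\Theta(q)}$ for a sum row & Theorem~\ref{thm:two}\\
three suitable integers & $p=2^{\Theta(n)}$ & $2^{\Theta(n)}$ for a sum row & Theorem~\ref{thm:three}\\
$1,p,p^2,\dots,p^{q-1}$ & any fixed $p$ & $2^{q^{1-o(1)}}$ for a sum row & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\caption{The cost of removing a negative row.}
\end{table}

\section{Introduction}

A $p$-adic residual objective is a weighted sum of norms $|u^\top x-b|_p$, and its terms are called rows. Ordinary $p$-adic linear regression has positive weights only \cite{bmp,bakernp,miharaforcing}. Baker \cite{baker} admits negative weights and uses them to encode finite-domain constraints: positive rows confine the variables to a finite set, and each negative row forbids one affine equality.

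Baker also shows how to trade a negative row for positive ones. His complement expansion has one positive row for each other value of $u^\top x$ on the domain, provided that these values are distinct modulo $p$. It is short for clauses and for pairwise disequalities, and he regards the sign as a source of compactness. A general row, however, takes exponentially many values, and they may collide modulo $p$. This leaves a quantitative question. \emph{How much shorter can a signed objective be than every equivalent positive objective in the same variables?}

We show that the saving is polynomial on some alphabets and exponential on others.
\begin{itemize}
\item On $\{0,\dots,q\}^n$, every signed row equals a constant plus $\operatorname{poly}(n,q)$ positive rows, at any prime we choose. The bound is independent of the features and of both primes (Theorem~\ref{thm:digits}).
\item On the powers-of-two alphabet of \cite{baker}, negating the all-different sum row costs $2^{\Theta(q)}$ positive rows. This holds at every prime for which that row meets the hypotheses of Baker's compiler (Theorem~\ref{thm:two}).
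\item Three labels per variable already permit an exponential saving (Theorem~\ref{thm:three}). Consequently the complement of a hyperplane in a product of three-element sets may have no partition into subexponentially many hyperplane sections (Corollary~\ref{cor:cover}). On the Boolean cube, polynomially many always suffice \cite{hp}.
\item A large prime is unnecessary. At every fixed prime, including $p=2$, one negative row in $q$ variables can cost $2^{\Omega(q/\log^3q)}$ positive rows (Theorem~\ref{thm:fixed}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:examples} works two small cases. Section~\ref{sec:digits} gives the polynomial expansion. Sections~\ref{sec:large} and~\ref{sec:fixed} prove the lower bounds. Section~\ref{sec:related} compares earlier work and identifies the borrowed techniques.

\section{Preliminaries}
\label{sec:prelim}

Write $v_p$ for the $p$-adic valuation and $|t|_p=p^{-v_p(t)}$. A \emph{form} is an affine function $\ell(x)=u^\top x-b$ with rational coefficients. A \emph{row} is a term $\gamma|\ell(x)|_p$ with a nonzero real weight $\gamma$, and an \emph{objective} is a finite sum of rows. It is \emph{positive} if all its weights are. Clearing denominators only rescales a weight, so these are the objectives of \cite{baker}. Our lower-bound proofs apply unchanged to coefficients in $\mathbb Q_p$.

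\begin{definition}[Representing and excluding]
Let $D\subset\Z^n$ be finite. An objective $L$ \emph{represents} a function $F$ on $D$ if $L-F$ is constant on $D$. It \emph{excludes} $P\subset D$ if its minimisers on $D$ are exactly the points of $D\setminus P$.
\end{definition}

If $\ell$ takes only zero and unit values on $D$, the single row $-|\ell|_p$ represents $\one_{\ell=0}$. Two signed rows do so at any prime, because for large $K$,
\begin{equation}\label{eq:two-rows}
\one_{\ell=0}=p^K\bigl(|\ell-p^K|_p-|\ell|_p\bigr)\qquad\text{on }D.
\end{equation}
We often use the following consequence of the strong triangle inequality:
\begin{equation}\label{eq:max}
\max(|s+t|_p,\rho)=\max(|s|_p,\rho)\qquad\text{if }|t|_p\le\rho .
\end{equation}
The next lemma restates a classical property of finite ultrametric spaces; see \cite{leinster}.

\begin{lemma}[One-dimensional expansion]\label{lem:one}
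Let $S\subset\mathbb Q$ be finite and nonempty. Every function $S\to\mathbb R$ can be written as $t\mapsto c+\sum_{a\in S}\gamma_a|t-a|_p$ with all $\gamma_a\ge0$.
\end{lemma}

\begin{proof}
We show by induction that (i) some strictly positive probability vector $\pi$ makes $\sum_a\pi_a|t-a|_p$ constant on $S$, and (ii) the constants and the functions $|t-a|_p$ span $\mathbb R^S$. Adding a large multiple of $\pi$ to the coefficients from (ii) then proves the lemma.

A singleton is trivial. Otherwise let $\delta$ be the diameter of $S$, and split $S$ into the classes $S_j$ of the relation $|a-a'|_p<\delta$. The vector $\pi^{(j)}$ for $S_j$ gives a constant $E_j<\delta$ on $S_j$, so on $S$,
\[
\sum_{a\in S_j}\pi^{(j)}_a|t-a|_p=\delta-(\delta-E_j)\one_{S_j}(t).
\]
Mixing the $\pi^{(j)}$ in proportion to $1/(\delta-E_j)$ gives (i). The display puts $\one_{S_j}$ in the span. Hence the span contains $\one_{S_j}|t-a|_p=|t-a|_p-\delta(1-\one_{S_j})$ for $a\in S_j$, and (ii) follows by induction.
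\end{proof}

Thus any function of a form can be represented with one positive row per value of that form, whatever the prime. This is the baseline against which the results below should be read.

\section{Worked examples}
\label{sec:examples}

\subsection{A clause at a small prime}

Let $S=x_1+x_2+x_3$ on $\{0,1\}^3$. Its values collide modulo $2$, so the complement expansion does not apply at $p=2$. Unequal weights repair it:
\[
4|S-1|_2+6|S-2|_2+4|S-3|_2=8+3\cdot\one_{S=0}.
\]

\subsection{Disequality of two binary numbers}

For $x,y\in\{0,1\}^n$, the complement expansion of $\sum_i2^{i-1}(x_i-y_i)\ne0$ has $2^{n+1}-2$ rows. Only $3n$ are needed at an odd prime. Put $h_k=\sum_{i\le k}p^{i-1}(x_i-y_i)$ and $E_k=\one_{h_k=0}$, so that $E_k$ indicates agreement in the first $k$ bits. Then
\begin{align*}
\sum_{a=-1}^{1}|h_k-p^{k-1}a|_p&=3|h_{k-1}|_p+2p^{1-k}E_{k-1},\\
E_k&=E_{k-1}-p^{k-1}\bigl(|h_k|_p-|h_{k-1}|_p\bigr).
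\end{align*}
Suppose that $\pm|h_{k-1}|_p$ and $\pm E_{k-1}$ have positive representations. With three new rows, the first identity gives one for $-|h_k|_p$, and the second gives them for $\pm E_k$. Induction reaches $E_n$.

\section{A positive expansion on digit alphabets}
\label{sec:digits}

\begin{theorem}[Changing the signs and the prime]\label{thm:digits}
Let $n,q\ge1$, $D=\{0,\dots,q\}^n$ and $N=nq+1$. Let $p$ be any prime.
\begin{enumerate}
\item[(a)] If all coefficients of $\ell$, including its constant term, are integers of absolute value at most $U\ge1$, then each of $-|\ell|_p$ and $\pm\one_{\ell=0}$ is represented on $D$ by a positive $p$-adic objective with $O(N^3\log 2U)$ rows.
\item[(b)] For any prime $p'$, every signed $p'$-adic objective with $m$ rows is represented on $D$ by a positive $p$-adic objective with $O(mn^2N^4\log^2N)$ rows.
\end{enumerate}
The implied constants are absolute.
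\end{theorem}

By restriction, the theorem covers lists of digits. By an affine change of each variable, part (b) with $q=1$ covers every product of two-element sets.

The proof builds a family of forms step by step. Let $\mathcal C$ be the cone of functions on $D$ that are a constant plus a nonnegative combination of the $p$-adic norms of these forms. Put $\V=\mathcal C\cap(-\mathcal C)$. This is a vector space containing the constants, and it can only grow as forms are added.

\begin{lemma}[Splitting a hyperplane section]\label{lem:split}
Let $h$ and $r$ be forms with $|h|_p\in\V$ and $\one_{h=0}\in\V$. Let $S$ be the set of values of $r$ on $\{x\in D:h(x)=0\}$. After adding $|S|$ forms, we have $\one_{h=0}\one_{r=a}\in\V$ for every $a$.
\end{lemma}

\begin{proof}
Add the forms $h+p^K(r-a)$ for $a\in S$. For large $K$, the second summand has smaller norm than the first wherever $h\ne0$ on $D$. Hence
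\[
|h+p^K(r-a)|_p=|h|_p+p^{-K}\one_{h=0}\,|r-a|_p ,
\]
and so $\one_{h=0}|r-a|_p\in\mathcal C$. Now expand $\pm\one_{r=a}$ by Lemma~\ref{lem:one} and multiply by $\one_{h=0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}(a)]
Expand each coefficient in base $p$, giving its digits its own sign. This yields $\ell=\sum_{t<T}p^td_t$, where $T=\lfloor\log_pU\rfloor+1$ and the coefficients of $d_t$ have absolute value at most $\min(p-1,U)$. Define the carry forms and sets
\[
\kappa_t=p^{-t}\sum_{j<t}p^jd_j,\qquad
Z_t=\{x\in D:p^t\mid\ell(x)\}=\{x\in D:\kappa_t(x)\in\Z\}.
\]
On $D$ we have $|\kappa_t|<N$. We arrange, for $t=0,\dots,T$ in turn, that
\begin{equation}\label{eq:inv}
\one_{\kappa_t=a}\in\V\qquad\text{for all }a\in\Z .
\end{equation}
Summing over $a$ then gives $\one_{Z_t}\in\V$. This suffices: since $\kappa_T=p^{-T}\ell$, both $\one_{\ell=0}$ and $|\ell|_p$ are linear combinations of these indicators. The case $t=0$ holds because $\kappa_0=0$.

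Assume \eqref{eq:inv} up to $t$. We introduce $d_t$ one binary digit at a time, which keeps the cost independent of $p$. Put $B=\lceil\log_2\min(p,U+1)\rceil$. For $0\le i\le B$, obtain $e_i$ by rounding the coefficients of $2^{-i}d_t$ towards zero, and set
\[
h_i=\kappa_t+e_i,\qquad A_i=\{a\in\Z:\operatorname{dist}(a,2^{-i}p\Z)\le2N\},
\]
where the distance is the real one. Then $h_B=\kappa_t$, $h_0=p\kappa_{t+1}$ and $A_i+p=A_i$.

Since $2^i<2p$, we have $|h_i|\le3Np2^{-i}$ on $D$. A value of $h_i$ in $A_i$ is therefore within $2N$ of $cp2^{-i}$ for an integer $|c|\le7N$. So $h_i$ attains only $O(N^2)$ values in $A_i$.

We obtain $\one_{h_i=a}\in\V$ for all $a\in A_i$ by descending induction on $i$. For $i=B$ this follows from \eqref{eq:inv}. Suppose it holds for some $i\ge1$, and let $a\in A_i$. On $Z_j\setminus Z_{j+1}$ with $j<t$, the function $|h_i-a|_p$ equals $p^{t-j}$. On $Z_t$ it equals $1$ unless $h_i\in a+p\Z\subseteq A_i$. It is thus a linear combination of indicators already in $\V$.

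The form
\[
r=h_{i-1}-2h_i=(e_{i-1}-2e_i)-\kappa_t
\]
satisfies $|r|<2N$ on $D$ and is integral on $Z_t$. Apply Lemma~\ref{lem:split} to $h_i-a$ and $r$ for each attained $a\in A_i$. This adds $O(N^3)$ forms in total. If $h_{i-1}(x)\in A_{i-1}$, then $x\in Z_t$, and $h_i(x)=(h_{i-1}(x)-r(x))/2$ is an integer lying in $A_i$. Hence, for $a'\in A_{i-1}$,
\[
\one_{h_{i-1}=a'}=\sum_{a\in A_i}\one_{h_i=a}\one_{r=a'-2a}\in\V .
\]
At $i=0$ this gives \eqref{eq:inv} for $t+1$, because $p\Z\subseteq A_0$. There are $TB=O(\log2U)$ steps in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}(b)]
Consider one row $|\ell|_{p'}$, with $\ell$ integral. We first bound its number of values. Take points $x^1,\dots,x^M\in D$ on which it strictly increases, and let $\Gamma_j\subseteq\Z^{n+1}$ be generated by $(x^1,1),\dots,(x^j,1)$. By the strong triangle inequality these lattices strictly increase. Each has covolume at least $1$ in its real span. A step that raises the rank multiplies the covolume by at most $N$, and any other step divides it by at least $2$. Hence $M\le(n+1)(1+\log_2N)$.

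The row is a linear combination of the indicators of its sublevel sets. Each of these is $\{\ell=0\}$ or $\{\ell\equiv0\pmod Q\}$ for a power $Q$ of $p'$. After the coefficients are reduced into $[0,Q)$, the congruence becomes a disjoint union of at most $N$ equalities. So the row is a linear combination of $O(nN\log N)$ functions $\one_{f=0}$.

Each $f$ can be given small coefficients. Consider the real affine functions that are $0$, at least $1$, or at most $-1$ at each point of $D$, according to the sign of $f$ there. They form a nonempty polyhedron containing no line. Cramer's rule at a vertex gives an integral form with the same zeros on $D$ and with $U\le(n+1)!\,q^{n+1}$. Part (a) now represents either sign of $\one_{f=0}$ with $O(nN^3\log N)$ positive rows. Multiplying the two counts proves the claim.
\end{proof}

\section{Exponential savings at large primes}
\label{sec:large}

\subsection{A general criterion}

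The idea is that, on suitable alphabets, a positive row agrees with a function of a few variables except at rare points, where it is smaller. A short sum of such rows cannot be raised on a sparse, evenly spread set while staying constant elsewhere.

\begin{lemma}[Exclusion criterion]\label{lem:crit}
Let $D=\prod_{i=1}^nD_i\subset\Z^n$ be finite, and let $P=\{x\in D:\sum_ix_i=b\}$ be nonempty. Let $z$ be uniform on $D$ and $x$ uniform on $P$. Let $r\le n$ and $\Lambda\ge1$. Suppose that every set $T$ of at most $r$ indices satisfies:
\begin{enumerate}
\item[(A)] $\Pr\bigl[\sum_{i\in T}u_iz_i\equiv\beta\pmod p\bigr]\le0.9^{|T|}$ for all $u_i\in\mathbb F_p^\times$ and $\beta\in\mathbb F_p$;
\item[(B)] $\Pr[x_T=a]\le\Lambda\cdot1.05^{|T|}\Pr[z_T=a]$ for all $a$.
\end{enumerate}
If a positive objective with $m$ rows excludes $P$, then $m+1\ge2^k/(3\Lambda)$, where $k=\lfloor r/40000\rfloor$.
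\end{lemma}

\begin{proof}
We may assume $k\ge1$. First, if $|T|\le r$ and $|u_i|_p\ge\rho>0$ for $i\in T$, then
\begin{equation}\label{eq:anti}
\Pr\Bigl[\bigl|\textstyle\sum_{i\in T}u_iz_i-\beta\bigr|_p<\rho\Bigr]\le0.9^{|T|}
\qquad(\beta\in\mathbb Q_p).
\end{equation}
Indeed, group the indices by $|u_i|_p$ and reveal the groups in decreasing order of norm. After the group of norm $\rho'$, the partial sum minus $\beta$ must have norm below $\rho'$. Given the earlier groups, this is either impossible or a congruence of the kind in (A). The bounds multiply.

Put $K=40k$. For a form $\ell$, let $\rho(\ell)$ be the $K$th largest of the numbers $|u_i|_p$. Its \emph{head} consists of the fewer than $K$ indices with $|u_i|_p>\rho(\ell)$. By \eqref{eq:max}, the function $\max(|\ell|_p,\rho(\ell))$ depends only on the head. Say that $\ell$ \emph{dips} at $y$ if $|\ell(y)|_p<\rho(\ell)$.

Take $x$ and $z$ independent. Independently for each index, with probability $1/250$ give it a uniform colour from $\{1,\dots,2k\}$, and otherwise leave it uncoloured. For a set $I$ of colours, let $y^I$ agree with $z$ on the indices whose colour is in $I$, and with $x$ elsewhere. A given head contains $k$ or more coloured indices with probability at most $\binom Kk250^{-k}\le2^{-k}$.

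We claim that, for fixed $\ell$ and $|I|\ge k$,
\begin{equation}\label{eq:dip}
\Pr[\ell\text{ dips at }y^I]\le2\Lambda8^{-k}.
\end{equation}
We may assume $\rho(\ell)>0$. The event depends only on the coordinates in $T=\{i:|u_i|_p\ge\rho(\ell)\}$, and $|T|\ge K$. There are two cases.

If $|T|\le r$, then (B) bounds the density of $y^I_T$ relative to $z_T$ by $\Lambda\cdot1.05^{|T|}$. By \eqref{eq:anti}, the probability is at most $\Lambda\cdot0.945^{K}\le\Lambda8^{-k}$.

If $|T|>r\ge1000K$, the number of indices of $T$ with colour in $I$ is binomial with mean at least $2K$. By Chernoff's bound it is below $K$ with probability at most $e^{-K/4}\le8^{-k}$. For any other colouring, condition on everything except $K$ of these coordinates of $z$. Then \eqref{eq:anti} gives $0.9^K\le8^{-k}$. This proves \eqref{eq:dip}.

Let $L=\sum_j\gamma_j|\ell_j|_p$ be positive and exclude $P$, and suppose $3\Lambda(m+1)2^{-k}<1$. Take a union bound over the at most $4^k$ sets $I$ and over the forms $\ell_1,\dots,\ell_m$ and $\sum_ix_i-b$. It gives an outcome in which each head has fewer than $k$ coloured indices and no form dips at any $y^I$ with $|I|\ge k$. In particular, those points lie outside $P$. Put
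\[
J=\sum_j\gamma_j\max\bigl(|\ell_j|_p,\rho(\ell_j)\bigr),\qquad c=\min_DL .
\]
Then $J(y^I)=L(y^I)=c$ for $|I|\ge k$.

Now $J(y^I)-c$ is a multilinear polynomial of degree below $k$ in the $2k$ bits $\one_{a\notin I}$. It vanishes whenever at most $k$ bits equal $1$, so all its coefficients vanish. Taking $I=\emptyset$ gives $J(x)=c$. Since the weights are positive, $L(x)\le J(x)=c$. This contradicts $x\in P$.
\end{proof}

\subsection{Powers of two as a special case}

For an integer $d\ge2$, put
\[
D_{d,q}=\{1,d,\dots,d^{q-1}\}^q,\qquad R(x)=\sum_{i=1}^qx_i-\sum_{j=0}^{q-1}d^j .
\]
Let $P_{d,q}$ be the set of points with distinct coordinates. It is exactly the zero set of $R$: carrying in base $d$ reduces the number of summands, and the expansion of the target already has $q$ of them. For $d=2$ and $q=9$, this is Baker's test that a Sudoku unit sums to $511$. The form $R$ takes at most $\binom{2q-1}q<4^q$ values, so Lemma~\ref{lem:one} represents any function of $R$ with fewer than $4^q$ positive rows.

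\begin{theorem}[Powers of two]\label{thm:two}
Uniformly over primes $p>2^{q-1}$, the least number of rows in a positive objective that excludes $P_{2,q}$ from $D_{2,q}$ is $2^{\Theta(q)}$.
\end{theorem}

\begin{proof}
We verify Lemma~\ref{lem:crit} with $r=\lfloor q/32\rfloor$ and $\Lambda=1$. Let $|T|=t\le r$. Condition (B) holds because $\Pr[x_T=a]\le(q-t)^{-t}\le(32/31)^tq^{-t}$.

The labels are distinct modulo $p$, which gives (A) for $t=1$. For $t\ge2$ put $j=\lfloor t/2\rfloor\ge t/3$, and let $\widehat\mu$ be the Fourier transform on $\mathbb F_p$ of the law of $z_1$. By Fourier inversion and H\"older's inequality, the probability in (A) is at most
\[
\frac1p\sum_{\xi\in\mathbb F_p}|\widehat\mu(\xi)|^{2j}
=\Pr[z_1+\dots+z_j\equiv z_{j+1}+\dots+z_{2j}\pmod p].
\]
Condition on the right-hand sum. The left-hand sum lies in $[1,jp)$, so it must equal one of at most $j$ integers.

A multiset of $j$ powers of two with a given sum arises from the binary expansion of that sum by repeatedly splitting a term in half. It is therefore described by a binary forest with prescribed roots and $j$ leaves. Listing the fewer than $2j$ nodes in preorder, each as a leaf or an internal node, shows that there are at most $4^j$ such multisets. The probability is thus at most
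\[
j\,4^jj!\,q^{-j}\le(8j/q)^j\le8^{-j}\le2^{-t}.\qedhere
\]
\end{proof}

Baker's compiler \cite[Theorem~1]{baker} requires residuals that are zero or units on the domain. Splitting terms shows that $-R$ attains every integer from $0$ to $2^q-1-q$. For $q\ge3$ that requirement therefore forces $p>2^{q-1}$, and it is met whenever $p>q2^{q-1}$. The compiler then gives $q^2$ positive rows and one negative row whose global minimisers in $\Z_p^q$ are exactly $D_{2,q}\setminus P_{2,q}$. By Theorem~\ref{thm:two}, every positive objective with those global minimisers has $2^{\Omega(q)}$ rows.

\subsection{Three labels}

\begin{theorem}[Three labels suffice]\label{thm:three}
Let $n$ be large, let $M=\lceil2^{n/10}\rceil$, and let $p$ be a prime in $(nM,2nM]$. There are three-element sets $D_i\subseteq\{0,\dots,M\}$ and an integer $b$ with the following properties. The form $\sum_ix_i-b$ takes only zero and unit values on $D=\prod_{i=1}^nD_i$, and the least number of positive rows that exclude its zero set $P$ is $2^{\Theta(n)}$.
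\end{theorem}

\begin{proof}
Take $D_i=\{0,a_i,a_i'\}$, with all $a_i,a_i'$ independent and uniform on $\{1,\dots,M\}$. With probability $1-o(1)$ every $D_i$ has three elements. Let $b$ be a most frequent value of $\sum_ix_i$ on $D$. The residuals have absolute value at most $nM<p$, so they are zero or units, and Lemma~\ref{lem:one} gives the upper bound. We show that Lemma~\ref{lem:crit} applies with probability $1-o(1)$, for $r=\lfloor n/1000\rfloor$ and $\Lambda=3n$.

\emph{Condition (A).} Fix $T$ with $|T|=t\in[1,r]$. Record the three choices for each coordinate as $(0,0),(1,0),(0,1)\in\mathbb F_p^2$. If (A) fails, the linear functional $\omega=(u_ia_i,u_ia_i')_{i\in T}$ is constant on a set $E$ of records of density greater than $0.9^t$.

Let $V$ be the space of all linear functionals constant on $E$. Put a basis of $V$ in echelon form, with the last nonzero entries as pivots, and reveal a uniform record one pair at a time. A pair containing one pivot satisfies its equation with probability at most $2/3$. A pair containing two satisfies both with probability at most $1/3\le(2/3)^2$. So $E$ has density at most $(2/3)^{\dim V}$, and $\dim V<t/2$.

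The space $V$ is determined by at most $2t+1$ records. Hence $\omega$ belongs to a list of at most $3^{t(2t+1)}p^{t/2}$ vectors, and this list does not depend on the labels. A given $\omega$ prescribes all the ratios $a_i'/a_i$ modulo $p$, an event of probability at most $M^{-t}$. Therefore (A) fails with probability at most
\[
\sum_{t=1}^r\bigl(n\,27^r\sqrt p/M\bigr)^t=o(1).
\]

\emph{Condition (B).} Let $\widehat\mu_i$ be the Fourier transform on $\Z/M\Z$ of the law of $z_i$. For $\xi\ne0$ we have $\mathbb E|\widehat\mu_i(\xi)|^2=1/3$. There are at most $2^{n/10}$ sets $T$, so
\[
\mathbb E\sum_{|T|\le r}\ \sum_{\xi\ne0}\ \prod_{i\notin T}|\widehat\mu_i(\xi)|\le2^{n/10}M\,3^{-(n-r)/2}=o(1).
\]
By Markov's inequality and Fourier inversion, with probability $1-o(1)$ the labels are such that each sum $\sum_{i\notin T}z_i$ takes every value with probability at most $2/M$. Also $\Pr[z\in P]\ge1/(nM+1)$. Bayes' rule gives $\Pr[x_T=a]\le3n\Pr[z_T=a]$.
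\end{proof}

\begin{corollary}[Hyperplane partitions]\label{cor:cover}
For the sets constructed in Theorem~\ref{thm:three}, every partition of $D\setminus P$ into hyperplane sections of $D$ has $2^{\Omega(n)}$ parts.
\end{corollary}

\begin{proof}
The sections can be defined by rational forms $\ell_j$, and then $\sum_j\one_{\ell_j\ne0}$ is minimised exactly on $D\setminus P$. The proof of Lemma~\ref{lem:crit} applies to this sum. In the definition of $J$, keep the $j$th term if $\rho(\ell_j)=0$, and replace it by $1$ otherwise. The new term depends only on the head, is at least the old one, and equals it unless $\ell_j$ dips.
\end{proof}

\section{Savings at a fixed prime}
\label{sec:fixed}

Condition (A) fails for large $T$ when $p$ is fixed, since some residue has probability at least $1/p$. We use a different argument. It shows that a small residual in one row must be offset by a small residual in a neighbouring residue class, so the number of classes needing a row doubles with each $p$-adic digit.

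\begin{theorem}[Every fixed prime]\label{thm:fixed}
For every prime $p$ there is $c_p>0$ such that the following holds for large $q$. If a positive $p$-adic objective represents $-|R|_p$ on $D_{p,q}$, or excludes $P_{p,q}$, then it has at least $2^{c_pq/\log^3q}$ rows.
\end{theorem}

The first task takes one signed row, and the second takes two by \eqref{eq:two-rows}. Throughout this section $p$ is fixed and $q$ is large. Put $\lambda=\log_2q$ and
\begin{gather*}
s=\Bigl\lfloor\frac q{10^4p^2\lambda^2}\Bigr\rfloor,\qquad
K=\Bigl\lfloor\frac s{2\lambda}\Bigr\rfloor,\qquad
w=2ps,\qquad
g=\Bigl\lfloor\frac{qK}{6w}\Bigr\rfloor\sim\frac q{24p\lambda},\\
h=2\lfloor q/4\rfloor,\qquad t_0=h+s,\qquad t_1=h+2s\le q-w .
\end{gather*}
Suppose that a positive objective $L$ performs one of the two tasks with $m<2^{K-1}$ rows. We derive a contradiction, which proves the theorem.

\subsection{Choosing a base point}

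For a row with form $\ell=u^\top x-b$, now let $\rho=\rho(\ell)$ be the $g$th largest of the $|u_i|_p$. Call indices $i,i'$ equivalent if $|u_i-u_{i'}|_p\le p^{-s}\rho$. The row is \emph{regular} if $\rho>0$ and some class has more than $q-g$ members.

Such a class contains a coefficient of norm at least $\rho$ and one of norm at most $\rho$, so all its coefficients have norm $\rho$. Dividing by one of them and rescaling the weight, we normalise each regular row so that $\rho=1$ and $u_i\equiv1\pmod{p^s}$ on the large class.

The \emph{marked} indices of a regular row are those outside its large class. The marked indices of an irregular row are those with $|u_i|_p>\rho$. In both cases fewer than $g$ indices are marked, and every unmarked index has $|u_i|_p\le\rho$.

Given $x\in P_{p,q}$, let $W$ be the set of indices holding the $w$ largest labels. These labels are divisible by $p^{t_1}$. Let $\Omega$ consist of the points $y$ that agree with $x$ outside $W$ and satisfy
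\[
y_i\in\{x_i,\,p^{t_0},p^{t_0+1},\dots,p^{t_1-1}\}\qquad(i\in W).
\]
Thus $|\Omega|=(s+1)^w$. An index $i\in W$ is \emph{idle} in $y$ if $y_i=x_i$.

\begin{lemma}[A good base point]\label{lem:base}
There is $x\in P_{p,q}$ such that every row of $L$ has fewer than $K$ marked indices in $W$, and every irregular row satisfies $|\ell|_p\ge p^{-t_0}\rho(\ell)$ throughout $\Omega$.
\end{lemma}

\begin{proof}
Choose $x$ uniformly. As $m<2^{K-1}$, it suffices to show that each requirement fails for a given row with probability at most $2^{-K}$. For the first, the probability is at most $\binom wK(g/q)^K\le(3wg/(Kq))^K\le2^{-K}$.

For the second, we may assume $\rho>0$. There is a union $X$ of classes with $g\le|X|\le q/2$. Indeed, if some class has at least $g$ members, take the smaller of it and its complement. Otherwise add classes until their total size reaches $g$.

Pair the labels $p^{2a}$ and $p^{2a+1}$ for $0\le a<h/2$. The \emph{skeleton} of $x$ records which two indices hold each pair, without their order, and which index holds each unpaired label. It determines $W$. Given the skeleton, the orders within the pairs are independent and uniform.

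Reveal part of the skeleton in $r=\lfloor g/2\rfloor$ rounds. In each round take the least unrevealed $i\in X$. Reveal either its unpaired label, or its pair $a$ together with its partner $i'$. The round \emph{succeeds} if $i$ has a partner $i'\notin X$ and the valuation of $p^{2a}(u_i-u_{i'})$ differs from those of all earlier successful rounds.

Given the past, each unrevealed pair and each unrevealed partner occur together with probability at least $2/q^2$. At least $q/2-r$ partners outside $X$ remain, and for each of them at least $h/2-2r$ pairs give success. So each round succeeds with conditional probability at least $1/4-o(1)\ge1/8$. The number $Y$ of successes therefore satisfies $\mathbb E\,2^{-Y}\le(15/16)^r$.

Fix the skeleton and one of the $(s+1)^w$ settings of the coordinates in $W$. Reversing a successful pair changes $\ell$ by $\pm(p-1)p^{2a}(u_i-u_{i'})$. These changes have distinct norms, all greater than $p^{-t_0}\rho$. With the other pairs fixed, at most one of the $2^Y$ orderings of the successful pairs can give $|\ell|_p<p^{-t_0}\rho$. The failure probability is thus at most $(s+1)^w(15/16)^r$. This is below $2^{-K}$, because
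\[
w\log_2(s+1)\le\frac{q}{5000p\lambda},\qquad
r\log_2\frac{16}{15}\ge\frac q{1000p\lambda},\qquad K=o(q/\lambda).\qedhere
\]
\end{proof}

\subsection{Doubling the residue classes}

Fix $x$ as in Lemma~\ref{lem:base}. Call $y\in\Omega$ \emph{$t$-deep} if $|\ell(y)|_p\le p^{-t}$ for some regular row.

Let $t_0\le t<t_1$, and let $y\in\Omega$ have at least $(p-1)K$ idle indices. Choose $K$ disjoint blocks of $p-1$ idle indices. For $z\in\{0,\dots,p-1\}^K$, obtain $y^z\in\Omega$ by setting the first $z_k$ coordinates of the $k$th block to $p^t$. Writing $|z|=\sum_kz_k$, we have
\[
R(y^z)\equiv R(y)+p^t|z|\pmod{p^{t+1}}.
\]
For a function $f$ on $\Omega$, define
\[
\Psi(f)=(p-1)\sum_{p\,\mid\,|z|}f(y^z)-\sum_{p\,\nmid\,|z|}f(y^z).
\]
If $f(y^z)$ is independent of some $z_k$, then $\Psi(f)=0$.

\begin{lemma}[A neighbouring class is deep]\label{lem:sibling}
Suppose that $\Psi(L)>0$, or that $\Psi(L)=0$ and $y$ is $(t+1)$-deep. Then $y^z$ is $(t+1)$-deep for some $z$ with $p\nmid|z|$.
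\end{lemma}

\begin{proof}
For each row, some block contains no marked index. Changes in that block alter $\ell$ by amounts of norm at most $p^{-t}\rho$. By \eqref{eq:max}, $\Psi$ vanishes on $\max(|\ell|_p,p^{-t}\rho)$. For an irregular row this function equals $|\ell|_p$ on $\Omega$, by Lemma~\ref{lem:base}. Hence $\Psi(L)=-\Psi(G)$, where
\[
G=\sum_{j\text{ regular}}\gamma_j\max\bigl(p^{-t}-|\ell_j|_p,\,0\bigr).
\]
The function $G$ is nonnegative, and is positive exactly at the $(t+1)$-deep points. If the conclusion failed, we would have $\Psi(L)\le-(p-1)G(y)$. This contradicts either hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For either task there is a constant $c$ such that $L=c$ where $v_p(R)=t_0$, $L\ge c$ where $v_p(R)>t_0$, and $L(x)>c$. For $t_0<t\le t_1$, put
\[
\Sigma_t=\{R(y)\bmod p^t:\ y\in\Omega\text{ is $t$-deep and }v_p(R(y))=t_0\}.
\]
With $y=x$ and $t=t_0$ we have $\Psi(L)=\Psi(L-c)>0$. Lemma~\ref{lem:sibling} shows that $\Sigma_{t_0+1}$ is nonempty.

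If $y,y'\in\Omega$ agree at the marked indices of a regular row $\ell$, then
\begin{equation}\label{eq:track}
\ell(y')-\ell(y)\equiv R(y')-R(y)\pmod{p^{t_1}},
\end{equation}
since $p^s\mid u_i-1$ and $p^{t_0}\mid y_i'-y_i$ at every other index.

Let $t_0<t<t_1$, and let $\sigma\in\Sigma_t$ be witnessed by a point $y$ and a regular row $\ell$. The sum of the unmarked coordinates in $W$ can be reset to any multiple of $p^{t_0}$ modulo $p^{t_1}$, by writing that multiple in base $p$. This leaves at most $(p-1)s$ of them non-idle. In this way choose $y'\in\Omega$, agreeing with $y$ at the marked indices, with
\[
R(y')\equiv R(y)-\ell(y)\pmod{p^{t_1}}.
\]
By \eqref{eq:track}, $y'$ is $(t+1)$-deep. Since $p^t\mid\ell(y)$, the residue of $R(y')$ is a lift of $\sigma$ to $\Sigma_{t+1}$.

The point $y'$ has at least $w-K-(p-1)s\ge(p-1)K$ idle indices, so we may form $\Psi$ at $y'$ and $t$. All the points involved have $R\equiv\sigma\pmod{p^t}$, hence $v_p(R)=t_0$ and $L=c$. Thus $\Psi(L)=0$, and Lemma~\ref{lem:sibling} supplies a second, different lift of $\sigma$. It follows that $|\Sigma_{t+1}|\ge2|\Sigma_t|$, and so $|\Sigma_{t_1}|\ge2^{s-1}$.

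On the other hand, by \eqref{eq:track}, a regular row and a setting of its marked coordinates in $W$ witness at most one element of $\Sigma_{t_1}$. Hence
\[
2^{s-1}\le m(s+1)^K\le m\,2^{s/2},
\]
which contradicts $m<2^{K-1}$.
\end{proof}

\section{Related work}
\label{sec:related}

The signed model, the complement expansion and the powers-of-two row all come from Baker \cite{baker}. He uses the expansion to prepare input for a variant of Mihara's digitwise regression \cite{miharadigit}. Confining variables by positive rows is due to Baker \cite{bakernp}, and was extended to every prime by Mihara \cite{miharaforcing}. We know of no earlier superpolynomial separation between the signed and positive models.

The closest precedent for Theorem~\ref{thm:digits} is in circuit complexity. Hansen and Podolskii \cite{hp} write every Boolean threshold function as a disjoint union of polynomially many exact threshold functions. Our successive rounding of coefficients follows their method; see also \cite{ghr}. The reduction of coefficients by Cramer's rule is classical \cite{muroga}. A $p$-adic row is generally not an indicator, so its intermediate values must also be cancelled using positive weights. That is the purpose of Lemma~\ref{lem:split} and of the periodic sets $A_i$. Lower bounds for linear combinations of Boolean threshold functions, such as those of Williams \cite{williams} and the conditional ones of Tomar \cite{tomar}, allow both signs and do not separate them.

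Alon and F\"uredi \cite{af} determined the number of hyperplanes needed to cover a grid except for one point; it depends only on the sizes of the alphabets. Bishnoi, Boyadzhiyska, Das and den Bakker \cite{bbdd} showed that planar covers with multiplicity depend on the arithmetic of the grid. Corollary~\ref{cor:cover} concerns the removal of a whole hyperplane in high dimension.

Several ingredients of Section~\ref{sec:large} are standard elsewhere. Separating the largest coefficients is common in the analysis of threshold functions \cite{servedio}. Interpolation on a randomly embedded small cube is used in local decoding over grids \cite{bss}. The moment estimate in Theorem~\ref{thm:two} is a form of Zygmund's inequality for lacunary series \cite{zygmund}, and the echelon estimate in Theorem~\ref{thm:three} adapts one of Odlyzko \cite{odlyzko}.

\section{Conclusion}

The value of a negative row depends on the labels. On digits and on two-element domains, neither the signs nor the prime affect the number of rows by more than a polynomial factor. On three-element domains and on powers of two, one negative row can do the work of exponentially many positive ones, and a nearly exponential saving occurs at every fixed prime.

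The constants have not been optimised, and the lower bounds say nothing useful at the Sudoku size $q=9$. We have not determined whether the logarithmic loss in Theorem~\ref{thm:fixed} can be removed, or whether alphabets of bounded size permit a superpolynomial saving at a fixed prime.

\end{document}
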